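# On the limit points of an inexact restoration filter method with Broyden tangent spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a derivative-free inexact restoration filter method, for $n$ variables and $m$ equality constraints, whose tangent spaces are kernels of Broyden matrices. For every $n-m\ge2$ we exhibit an open class of problems on which the method, with minimum norm restoration steps and sufficiently accurate objective gradients, converges to a non-KKT point while its stationarity measure tends to zero. This happens from open sets of starting points arbitrarily close to a nondegenerate minimizer, even with an exact initial Jacobian. We then tilt the tangent steps by an arbitrarily small fixed amount and add a quadratic term to the decrease test. If the iterates are bounded and the restorations succeed, every regular accumulation point is then a KKT point. Regular means that the singular values of the Jacobian lie strictly within the bounds used to safeguard the Broyden matrices. No tilt is needed when $n-m=1$.

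**Keywords** Derivative-free · Inexact restoration · Filter methods · Broyden update

**Mathematics Subject Classification** 65K05 · 90C30 · 90C53 · 90C56

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, are smooth and only their values can be computed. We write $J$ for the Jacobian of $c$, $h(x)=\|c(x)\|$ and $p=n-m$.

Inexact restoration methods [12] alternate between reducing $h$ and reducing $f$ on an approximate tangent space. Gonzaga, Karas and Vanti [5] globalized this scheme with a filter. Echebest, Schuverdt and Vignau [4] made it derivative-free, and their convergence theory requires a simplex Jacobian on a well poised set at every iteration. They also implemented, without analysis, a version called DFF2, which uses instead the Broyden matrix left by the restoration phase. It saved constraint evaluations on about 80% of their test problems, and they proposed to pursue it.

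In this paper we ask which points DFF2 computes. In other words, do the constraint values seen along the way reveal enough of the tangent space to recognize a Karush–Kuhn–Tucker (KKT) point?

Earlier work points in both directions. A frozen Jacobian leads to feasible but nonoptimal limits [1]. On the other hand, Broyden's method solves square systems locally even though its matrices need not approach the Jacobian [2]. The convergence theories we know for (1) with approximate Jacobians use additional information, either adjoint derivatives [6,7,17] or models made accurate by sampling [3,4]. Forcing secant steps to be independent goes back to the special iterations of Powell [14] and of Moré and Trangenstein [13] for square systems. In real-time optimization, the optimizing steps themselves are restricted in order to improve derivative estimates [10,15]. Our tilt is a variant of these ideas.

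We show that the answer depends on $p$.

- If $p=1$, a regular limit of the iterates is a KKT point (Theorem 1).
- If $p\ge2$, even local convergence fails on an open class of problems. From suitable starting points, with minimum norm restoration steps and accurate objective gradients, the whole infinite run amounts, to leading order, to one exact line search (Theorem 2).
- For every $p$, an arbitrarily small fixed tilt and a quadratic decrease term make every regular accumulation point a KKT point (Theorem 1). The constraints are resampled only when a matrix leaves prescribed singular value bounds. If all accumulation points are regular, this happens in a vanishing fraction of the iterations, and a valid stopping test is available (Corollary 1).

As in [4,5], the positive results assume bounded iterates and successful restorations. They assume nothing about the accuracy of the Broyden matrices. To our knowledge, neither the stable failure nor a convergence theorem of this kind was known.

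Section 2 states the algorithm and Section 3 analyzes its two phases. Section 4 contains the main theorems, Section 5 gives explicit problems, and Section 6 concludes.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $B^\dagger$ the pseudoinverse of $B$.
- $f_k=f(x^k)$ and $h_k=h(x^k)$.
- $\chi(x)$ is the norm of the projection of $\nabla f(x)$ onto $\ker J(x)$. A feasible $x$ is a KKT point exactly when $\chi(x)=0$.

## 2 Secant Filter Algorithm

After a *move* from $x$ to $x'\ne x$, Broyden's update is

$$B\leftarrow B+\frac{\big(c(x')-c(x)-B(x'-x)\big)(x'-x)^T}{\|x'-x\|^2}. \tag{2}$$

Fix $M>1$, which may be as large as desired. An $m\times n$ matrix is *admissible* if its $m$ singular values lie in $[1/M,M]$. A point $x$ is *regular* if those of $J(x)$ lie in $(1/M,M)$.

A filter $F$ is a finite set of pairs. It forbids the closed set $\mathscr F$ of all $x$ such that $f(x)\ge\tilde f$ and $h(x)\ge\tilde h$ for some $(\tilde f,\tilde h)\in F$.

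**Algorithm 1.** Given $x^0$, $B\in\mathbb R^{m\times n}$, $\alpha,\eta\in(0,1)$, $\beta,\Delta_{\min}>0$, $N\ge1$, $\theta,\sigma\ge0$ and positive numbers $\delta_k\to0$. Set $F_0=\emptyset$ and $k=0$.

*Step 1.* Set $\overline F_k=F_k\cup\{(f_k-\alpha h_k,(1-\alpha)h_k)\}$.

*Step 2: Restoration Phase.* If $h_k=0$, set $z^k=x^k$. Otherwise go from $x^k$ to a point $z^k\notin\overline{\mathscr F}_k$ with $h(z^k)<(1-\alpha)h_k$ by finitely many moves of total length at most $\beta h_k$, applying (2) after each. Either every move lies in the row space of the current $B$, or there are at most $N$ moves. If no such point is found, stop with failure.

*Step 3: Optimization Phase.*

3.1. If $B$ is admissible, set $A_k=B$. Otherwise let $A_k$ be a simplex Jacobian at $z^k$ (a *reset*). Let $P_k$ be the orthogonal projector onto $\ker A_k$, let $g_k$ approximate $\nabla f(z^k)$, and set $d_k=-P_kg_k$.

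3.2. Choose a unit vector $w_k\in\ker A_k$ with $w_k^Td_k\ge0$, orthogonal to the previous directions $u_j$, $k-p<j<k$. Set

$$u_k=\frac{d_k+\theta\|d_k\|w_k}{\big\|d_k+\theta\|d_k\|w_k\big\|},\qquad\text{or } u_k=w_k \text{ if } d_k=0.$$

3.3. Choose $\Delta\ge\Delta_{\min}$. Choose $\underline\ell_k>0$ exceeding neither $\delta_k$ nor any positive second coordinate in $\overline F_k$. Try $\ell=\Delta,\Delta/2,\dots$ and accept the first length such that $z^k+\ell u_k\notin\overline{\mathscr F}_k$ and

$$f(z^k)-f(z^k+\ell u_k)>-\eta\,\ell\,g_k^Tu_k+\sigma\ell^2. \tag{3}$$

Abandon the search once a length $\ell\le\underline\ell_k$ is rejected. Let $\ell_k$ be the last length tried. Set $s_k=\ell_k$ if it was accepted and $s_k=0$ otherwise.

3.4. Set

$$x^{k+1}=z^k+s_ku_k,\qquad y_k=\frac{c(z^k+\ell_ku_k)-c(z^k)}{\ell_k},\qquad B=A_k+y_ku_k^T.$$

*Step 4: Filter Update.* If $h_k>0$ and $f_{k+1}\ge f_k$, set $F_{k+1}=\overline F_k$ (an *h-iteration*). Otherwise set $F_{k+1}=F_k$. Increase $k$ and return to Step 1.

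*Remark 1* The vector $w_k$ exists because $\dim\ker A_k\ge p$. The update in Step 3.4 is (2), because $A_ku_k=0$. Any restoration procedure with $\|z^k-x^k\|\le\beta h_k$ fits Step 2 as a single move.

For $\theta=\sigma=0$ we recover the iteration of DFF2 with its stopping tolerances removed. The reset rule and the treatment of $d_k=0$ and of abandoned searches are our conventions for its exceptional cases. The failure in Theorem 2 does not depend on them.

**General hypotheses.**

(H1) The points $x^k$, the restoration points and the points $z^k+\ell_ku_k$ lie in a compact convex set $X$.

(H2) On an open set containing $X$, $\nabla f$ and $J$ are Lipschitz with constant $L$, using $\|\cdot\|_F$ for $J$.

(H3) $\|g_k-\nabla f(z^k)\|\le\delta_k$, and $\|A_k-J(z^k)\|_F\le\delta_k$ at a reset.

Simplex derivatives on small, uniformly poised sets satisfy (H3). Until Section 4.2, statements about the sequences assume (H1)–(H3) and that Step 2 never fails. In particular $\{A_k\}$ is bounded. The construction gives the following facts.

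**Fact 1.** $x^k\notin\mathscr F_k$, and all second coordinates in $F_k$ are positive.

**Fact 2.** If $h_j>0$ and $k=j+1$, or if $j$ is an h-iteration and $k>j$, then $f_k<f_j-\alpha h_j$ or $h_k<(1-\alpha)h_j$.

**Fact 3.** With $N_f=\beta\max_X\|\nabla f\|$, we have $f_{k+1}+\sigma s_k^2\le f(z^k)\le f_k+N_fh_k$. Also $s_k\le\ell_k\le s_k+\delta_k$.

**Fact 4.** $-g_k^Tu_k=d_k^Tu_k\ge\|d_k\|/(1+\theta)$. If $\theta>0$ or $p=1$, the least singular value of $U_k=[u_k,\dots,u_{k+p-1}]$ is bounded away from zero.

For the last assertion, note that the distance from $u_k$ to the span of its $p-1$ predecessors is at least $w_k^Tu_k\ge\theta/(1+\theta)$. This bounds the Gram determinant of $U_k$ from below.

The first lemma adapts arguments from [5,8].

**Lemma 1** *The sequence $\{f_k\}$ converges. If $\sigma>0$ or $\{x^k\}$ converges, then $h_k\to0$ and $\ell_k\to0$.*

*Proof.* If there are infinitely many h-iterations, then $h_j\to0$ along them. Otherwise a subsequence of the pairs $(f_j,h_j)$ would have a limit with positive second coordinate, contradicting Fact 2.

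Suppose that $K<K'$ and $f_K<f_{K'}$. Let $j_1$ be the last minimizer of $f_k$ on $[K,K']$. Let $j_{i+1}$ be the last minimizer on $(j_i,K']$, until $K'$ is reached. Each $j_i<K'$ is an h-iteration, and

$$f_{j_i}<f_{j_{i+1}}\le f_{j_i+1}\le f_{j_i}+N_fh_{j_i}.$$

Fact 2 gives $h_{j_{i+1}}<(1-\alpha)h_{j_i}$, so $f_{K'}-f_K\le N_fh_{j_1}/\alpha$. Since $j_1\ge K$ is an h-iteration, it follows that $\limsup f_k\le\liminf f_k$.

Let $\sigma>0$. By Fact 3, $\sigma s_k^2\le f_k-f_{k+1}+N_fh_k$. At indices with $h_{k+1}>(1-\alpha)h_k$, Facts 2 and 3 give $\alpha h_k\le f_k-f_{k+1}$. Along those indices $h_k$, $s_k$ and hence $h_{k+1}$ tend to zero. Thus $h_{k+1}\le(1-\alpha)h_k+o(1)$ along the whole sequence, which gives $h_k\to0$ and then $s_k\to0$.

If instead $\{x^k\}$ converges, Fact 2 excludes a positive limit of $h_k$, and $s_k\le\|x^{k+1}-x^k\|+\beta h_k\to0$. In both cases $\ell_k\to0$ by Fact 3. □

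## 3 Internal algorithms

### 3.1 Restoration phase

We need two known properties of (2). First, a move in the row space of $B$ produces a correction that vanishes on $\ker B$. A sequence of such moves therefore preserves the kernel if the final matrix has rank $m$ (cf. [11,16]). The second property is a form of bounded deterioration [2,9].

**Lemma 2** *Suppose that the algorithm passes, without a reset, from the point $x$ and matrix $B$ to $x'$ and $B'$. Let $\Lambda$ be the total length of the moves used in the updates, and $D$ the sum of the squared Frobenius norms of the corrections. Then*

$$\|B'-J(x')\|_F^2+D\le\big(\|B-J(x)\|_F+L\Lambda\big)^2.$$

*Proof.* Consider one update $B\mapsto B_+$ along a segment of length $\ell$ and unit direction $u$. Let $\bar J$ be the mean of $J$ on the segment. Then $B_+-\bar J=(B-\bar J)(I-uu^T)$, so

$$\|B_+-\bar J\|_F^2+\|B_+-B\|_F^2=\|B-\bar J\|_F^2.$$

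Moreover, $\bar J$ is within $L\ell/2$ of $J$ at either endpoint. Hence the square root of the current squared error plus the accumulated squared corrections increases by at most $L\ell$. This holds whichever endpoint becomes the current point, so abandoned searches are covered. Summing over the updates proves the claim. □

For the local analysis we use the minimum norm Broyden iteration.

**Algorithm 2.** Start from $x=x^k$. Move to $x-B^\dagger c(x)$ and apply (2), repeating until $h(x)<(1-\alpha)h_k$ and $x\notin\overline{\mathscr F}_k$. Return $z^k=x$.

**Lemma 3** *Let $x^*$ be feasible and regular, with $J$ Lipschitz near $x^*$, and let $\beta>\|J(x^*)^\dagger\|$. If $x^k-x^*=O(r)$ and $B-J(x^*)=O(r)$, then for small $r$ Step 2 succeeds with Algorithm 2. Moreover $h(z^k)=O(r)h_k$, there is no reset, $\ker A_k=\ker B$ and $A_k-J(x^*)=O(r)$.*

*Proof.* We may assume $h_k>0$. As long as every move has at least halved $h$, the total length is $O(h_k)=O(r)$. By Lemma 2 the current matrix is then $J(x^*)+O(r)$. The next move $x\to x'$ gives $c(x')=(\bar J-B)(x'-x)$, so $h(x')=O(r)h(x)$.

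By induction every move reduces $h$ by a factor $O(r)$, and the total length is at most $(\|J(x^*)^\dagger\|+O(r))h_k\le\beta h_k$. The process terminates because all second coordinates in $\overline F_k$ are positive. The matrices remain admissible and the moves lie in their row spaces. □

*Remark 2* In this situation Algorithm 2 is the restoration procedure of [4] with the minimum norm solution chosen in its linear systems, provided that $\|J(x^*)^\dagger\|\le1$ and $\beta>\sqrt n$. Indeed, the box constraints of that procedure are then inactive and its line search accepts unit steps.

### 3.2 Optimization phase

Write $q_k=J(z^k)u_k$. The next lemma shows that progress only requires the direction actually used to be nearly tangent.

**Lemma 4** *For each $\epsilon>0$ there is $\xi>0$ such that, for all large $k$, the conditions*

$$\|d_k\|\ge\epsilon,\qquad\|q_k\|\le\xi,\qquad h_k\le\xi \tag{4}$$

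*imply $f_k-f_{k+1}\ge\xi(\ell_k+h_k)$. If $h_k\to0$, then (4) fails for infinitely many $k$.*

*Proof.* By (H2), (H3) and Fact 4, there is $\bar\ell\in(0,\min\{\Delta_{\min},1/L\}]$, independent of $\xi\le1/4$, with the following property. For large $k$ satisfying (4), every $\ell\le\bar\ell$ satisfies (3) and

$$h(z^k+\ell u_k)\le h(z^k)+\xi\ell+\tfrac12L\ell^2<h(z^k)+\ell. \tag{5}$$

Put $a=\eta\epsilon/(2+2\theta)$ and $C=\max\{1,(N_f+1)/a\}$. Any $\ell\ge Ch_k$ that satisfies (3) gives

$$f(z^k+\ell u_k)<f_k+N_fh_k-2a\ell\le f_k-h_k-a\ell. \tag{6}$$

Such a point is not forbidden by the pair added in Step 1. Choose $\xi\le\min\{1/4,a\}$ with $2C\xi\le\bar\ell$ and $2C\xi(1+LC)\le\alpha$.

Suppose that $h_k>0$. Unless it succeeds earlier, the search reaches a length in $[Ch_k,2Ch_k)$, since $\underline\ell_k<h_k$. By (5) and (6), that trial point has $h\le h_k$ and $f<f_k$. By Fact 1 it lies outside $\mathscr F_k$, so it is accepted.

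Suppose that $h_k=0$. By (5), the first length $\ell\le\underline\ell_k$ gives a value of $h$ below all second coordinates in $F_k$. It is therefore accepted if it is reached.

In both cases $s_k=\ell_k\ge Ch_k$, and (6) proves the first assertion.

Now let $h_k\to0$ and let (4) hold for all large $k$. Then $F_k$ is eventually constant. Take $\hat\ell\in(0,\bar\ell]$ such that $2\hat\ell$ is below all its second coordinates. For large $k$, the trial length in $(\hat\ell/2,\hat\ell]$ exceeds $\max\{Ch_k,\delta_k\}$ and is acceptable by (5) and (6). Hence $f_k-f_{k+1}\ge\xi\hat\ell/2$ for all large $k$, contradicting (H1). □

Let $e_k=\|A_k-J(z^k)\|_F$. Let $D_k$ be the sum of the squared Frobenius norms of the Broyden corrections made between $A_k$ and $A_{k+1}$, increased by 1 if $A_{k+1}$ comes from a reset. In particular $D_k\ge\|y_k\|^2$.

**Lemma 5** *Assume that $h_k\to0$ and $\ell_k\to0$.*

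*(i) For each compact set $V\subset X$ of regular points there are $C_1,C_2>0$ such that, for large $k$ with $z^{k+1}\in V$,*

$$D_k\le C_1(e_k^2-e_{k+1}^2)+C_2(\ell_k+h_{k+1}). \tag{7}$$

*(ii) Let $\theta>0$ or $p=1$. Suppose that, along a subsequence, $x^k$ tends to a regular point $\hat x$ and $D_k+\dots+D_{k+p-1}\to0$. Then $q_k\to0$ and $\|d_k\|\to\chi(\hat x)$ along that subsequence.*

*Proof.* (i) The distance from $J(V)$ to the nonadmissible matrices is at least some $\kappa\in(0,1]$. By (H3), a late reset in $V$ reduces the squared error by at least $\kappa^2/2$. Lemma 2 then gives

$$e_{k+1}^2+\tfrac12\kappa^2D_k\le\big(e_k+L(\ell_k+\beta h_{k+1})\big)^2.$$

Since $\{e_k\}$ is bounded, (7) follows.

(ii) For each fixed $i$ we have $z^{k+i}\to\hat x$. For large $k$ in the subsequence, $A_k,\dots,A_{k+p}$ are admissible, and only $A_k$ can come from a reset.

Let $k\le j<k+p$. Then $\ker A_{j+1}$ is the kernel of a matrix within $\sqrt{(N+1)D_j}$ of $A_j$. That matrix is $A_j+y_ju_j^T$ if the restoration uses row space moves, and $A_{j+1}$ otherwise. Hence $P_{j+1}-P_j\to0$. Also $q_j=y_j+O(\ell_j)\to0$.

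Let $(\hat P,\hat U)$ be any accumulation point of $(P_k,U_k)$ along the subsequence. We have shown that $\hat P\hat U=\hat U$ and $J(\hat x)\hat U=0$. By Fact 4, $\hat U$ has rank $p$, and so does $\hat P$. Thus $\hat P$ is the projector onto $\ker J(\hat x)$, and (H3) gives $\|d_k\|\to\chi(\hat x)$. □

## 4 Convergence Results

### 4.1 Convergence to Karush–Kuhn–Tucker points

**Theorem 1** *Assume (H1)–(H3) and that Step 2 never fails. Suppose that*

*(a) $\theta>0$ or $p=1$, and*

*(b) $\sigma>0$ or $\{x^k\}$ converges.*

*Then $h_k\to0$, and every regular accumulation point of $\{x^k\}$ is a KKT point of (1).*

*Proof.* By Lemma 1,

$$\varepsilon_K=\sup_{k,k'\ge K}\big(\ell_k+h_k+|f_k-f_{k'}|\big)\to0.$$

Suppose that $\bar x$ is a regular accumulation point with $\chi(\bar x)>0$. Choose $\rho,\epsilon>0$ such that all points of $V=\{x\in X:\|x-\bar x\|\le2\rho\}$ are regular and satisfy $\chi\ge2\epsilon$. Take $\xi$ from Lemma 4.

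By Lemma 5(ii) and compactness, there is $\zeta>0$ such that (4) holds for every large $k$ with $x^k\in V$ and $D_k+\dots+D_{k+p-1}\le\zeta$. Call an index *quiet* if this last inequality holds.

Take a large $K$ with $\|x^K-\bar x\|\le\rho/2$. Let $K'>K$ be any index such that $\|x^k-\bar x\|\le\rho$ for $K\le k<K'$. Let $I$ be the number of indices in $[K,K')$ that are not quiet, and put $\Lambda=\sum_{K\le k<K'}(\ell_k+h_k)$. The constants below do not depend on $K$ or $K'$.

Apply Lemma 4 at the quiet indices and Fact 3 at the others. This gives

$$\xi\sum_{k\text{ quiet}}(\ell_k+h_k)\le f_K-f_{K'}+N_fI\varepsilon_K,$$

and therefore

$$\Lambda\le C_3\varepsilon_K(1+I). \tag{8}$$

Since the steps tend to zero, $z^{k+1}\in V$ for $K\le k\le K'+p-2$. Summing (7), we obtain

$$\zeta I\le p\sum_{k=K}^{K'+p-2}D_k\le p\big(C_1e_K^2+C_2(\Lambda+p\varepsilon_K)\big)\le C_4(1+\Lambda). \tag{9}$$

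If $C_3C_4\varepsilon_K\le\zeta/2$, then (8) and (9) give $I\le1+2C_4/\zeta$ and $\Lambda=O(\varepsilon_K)$. So, for $K$ large enough,

$$\|x^{K'}-x^K\|\le(1+\beta)\Lambda<\rho/2.$$

By induction on $K'$, all later iterates stay within $\rho$ of $\bar x$. The bound on $I$ then shows that all large indices are quiet. Hence (4) holds for all large $k$, contradicting Lemma 4. □

The data already computed also provide a stopping test. Define

$$R_k=\max_{k\le j<k+p}\big(\|d_j\|+\|y_j\|+\ell_j+h_j+\delta_j\big).$$

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that all accumulation points are regular. Then the number of resets in the first $K$ iterations is $o(K)$, $\liminf R_k=0$, and $h(z^k)+\chi(z^k)=O(R_k)$.*

*Proof.* Inequality (7) now holds for all large $k$, so $\sum_{k<K}D_k=o(K)$. This bounds the number of resets. It also provides a subsequence on which $x^k$ converges and $D_k+\dots+D_{k+2p-2}\to0$. Theorem 1 and Lemma 5(ii), applied at $k,\dots,k+p-1$, show that $R_k\to0$ on this subsequence.

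For $k\le j<k+p$ we have $z^j-z^k=O(R_k)$, $q_j=O(R_k)$ and $|g_j^Tu_j|\le R_k$. Thus $J(z^k)U_k$ and $U_k^T\nabla f(z^k)$ are $O(R_k)$. For large $k$, projecting the columns of $U_k$ onto $\ker J(z^k)$ changes them by $O(R_k)$. If $R_k$ is small, Fact 4 shows that the projections form a uniformly well conditioned basis of that space, whence $\chi(z^k)=O(R_k)$. Otherwise the estimate follows from the boundedness of $\chi$. Finally, $h(z^k)\le R_k$. □

### 4.2 Convergence to points that are not Karush–Kuhn–Tucker

We now show that condition (a) cannot be dropped. Let $p\ge2$, and let $x^*$ be a regular KKT point with multiplier $\lambda^*$. Put $\mathcal L=f+\lambda^{*T}c$, so that $\nabla\mathcal L(x^*)=0$. We assume:

(N1) $f$ is convex, and $f$ and $c$ have Lipschitz second derivatives near $x^*$.

Let $Q$ and $W$ be the symmetric operators on $\ker J(x^*)$ induced by $\nabla^2f(x^*)$ and $\nabla^2\mathcal L(x^*)$. Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $Q$, let $v$ be a unit eigenvector for $\mu_1$, and put $\omega=v^TWv$. We also assume:

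(N2) $W$ is positive definite, $v$ is not an eigenvector of $W$, and

$$\omega<\min\{\mu_1,\mu_2-\mu_1\},\qquad(1-\eta)(2\mu_p-\mu_1+\omega)<\mu_1.$$

In particular $x^*$ is a nondegenerate local minimizer.

**Theorem 2** *Assume (N1), (N2) and (H3). Run Algorithm 1 with $\theta=0$, any $\sigma\ge0$, $\beta>\|J(x^*)^\dagger\|$, and Algorithm 2 in Step 2. Let $\nu>0$ be sufficiently small, let $0<r\le\nu^2$, and suppose that the initial data and the gradient errors satisfy*

$$\|x^0-x^*+rW^{-1}v\|\le\nu^2r,\qquad\|B-J(x^0)\|\le\nu^2r,\qquad\delta_k\le\bar\delta_k:=\nu^2r\,8^{-k}.$$

*Then Step 2 never fails, no reset occurs, $d_k\to0$, and $x^k$ converges to a feasible point*

$$\bar x=x^0+\frac r\omega v+O(\nu r).$$

*This point is not a KKT point. More precisely,*

$$\chi(\bar x)=\Big(\big\|\omega^{-1}Wv-v\big\|+O(\nu)\Big)\chi(x^0)>0.$$

The mechanism is the following. Broyden's update transmits constraint curvature only along the current direction. The directions therefore follow a shifted power iteration for $Q$ rather than $W$, and they lock onto $v$ faster than $d_k$ decays.

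*Proof.* Put $\bar t=2(1-\eta)/\mu_1$. By (N2),

$$2\omega<\mu_p-\tfrac12(\mu_1-\omega)<1/\bar t. \tag{10}$$

Fix $\omega'\in(\omega,\mu_2-\mu_1)$ with $\bar t\omega'<1/2$. The constants in $O(\cdot)$ are independent of $k$, $r$, $\nu$ and of a number $\Gamma\ge1$ chosen below.

Whenever $z^k-x^*$ and $A_k-J(x^*)$ are $O(r)$, the operator $Q_k=P_k\nabla^2f(z^k)P_k$ on $\ker A_k$ has eigenvalues $\mu_i+O(r)$. The least one is simple, and its unit eigenvector $v_k=v+O(r)$ is a Lipschitz function of $(z^k,P_k)$. Define

$$S_k=-v_k^T\nabla\mathcal L(z^k),\qquad\tau_k=\tan\angle(u_k,v_k),\qquad b_k=\|q_k\|+\frac{h(z^k)+\bar\delta_k}{S_k},$$

with $\tau_k=\infty$ if the angle is not acute. We prove by induction that Step 3.3 of iteration $k$ is reached without failure or reset, and that

$$\sum_{j<k}(\ell_j+\beta h_{j+1})\le2r/\omega,\qquad0<S_k\le2r, \tag{11}$$

$$0<\|d_k\|\le(1+\sqrt\nu)S_k,\qquad\tau_k+\Gamma b_k\le\nu S_k/r. \tag{12}$$

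*(i) The first iteration.* We have $h_0=O(\nu^2r)$. Lemmas 2 and 3 give $z^0=x^0+O(\nu^2r)$ and $A_0=J(z^0)+O(\nu^2r)$. Consequently

$$d_0=-P_0(g_0+A_0^T\lambda^*)=rv+O(\nu^2r),\qquad S_0=r+O(\nu^2r),$$

and $\tau_0,b_0=O(\nu^2)$. Thus (11) and (12) hold at $k=0$ for small $\nu$.

Assume that they hold up to $k$. By Lemma 2, $z^k-x^*$, $A_k-J(x^*)$ and $\nabla\mathcal L(z^k)$ are $O(r)$. Moreover $\tau_k,b_k\le2\nu$, $\delta_k\le b_kS_k$ and $u_k=v+O(\nu)$.

*(ii) The step length.* For $\ell=O(S_k)$,

$$\frac{f(z^k)-f(z^k+\ell u_k)}\ell\le\|d_k\|+\delta_k-\tfrac12(\mu_1-O(\nu))\ell.$$

The right side is at most $\eta\|d_k\|$ for some $\ell=(\bar t+O(\sqrt\nu))S_k$. By convexity the left side is nonincreasing in $\ell$, so (3) fails for all larger lengths. Hence

$$0\le t_k:=s_k/S_k\le\bar t+O(\sqrt\nu).$$

The induction uses no lower bound on $s_k$, so it is unaffected by filter rejections.

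*(iii) The next restored point.* Put $E_k=s_k+b_k=O(\nu)$. We have

$$\ell_k\le s_k+S_kb_k,\qquad y_k=q_k+O(\ell_k)=O(E_k),\qquad h_{k+1}\le h(z^k)+s_k\|y_k\|=O(S_kE_k).$$

By Lemma 2, $\tilde A=A_k+y_ku_k^T$ equals $J(x^*)+O(r)$. By Lemma 3 the next restoration succeeds without reset, $\ker A_{k+1}=\ker\tilde A$, and $h(z^{k+1})=O(rS_kE_k)$. It follows that

$$z^{k+1}-z^k=s_ku_k+O(S_kE_k),\quad P_{k+1}-P_k=O(E_k),\quad v_{k+1}-v_k=O(E_k). \tag{13}$$

Since $\nabla\mathcal L(z^{k+1})=O(r)$, we obtain

$$S_{k+1}=S_k-(\omega+O(\nu))s_k+O(rb_k). \tag{14}$$

By (12), $rb_k\le\nu S_k$. Therefore $S_{k+1}/S_k=1-\omega t_k+O(\nu)\ge1/2$.

*(iv) The next direction.* Write $d_k=-(g_k+A_k^T\lambda_k)$, where $\lambda_k=\lambda^*+O(r)$. Since $P_{k+1}\tilde A^T=0$ and $d_k=\|d_k\|u_k$, we have the identity

$$d_{k+1}=P_{k+1}\big[\kappa_ku_k-(g_{k+1}-g_k)\big],\qquad\kappa_k=\|d_k\|-\lambda_k^Ty_k. \tag{15}$$

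To estimate $\kappa_k$ we use

$$\begin{aligned}
\|d_k\|-\lambda^{*T}q_k&=-u_k^T\nabla\mathcal L(z^k)+O(\delta_k)=S_k+O(r\tau_k+\delta_k),\\
\lambda^{*T}(y_k-q_k)&=\tfrac12\ell_k\big(\omega-\mu_1+O(\nu)\big),\\
(\lambda_k-\lambda^*)^Ty_k&=O(rE_k).
\end{aligned}$$

With (12), these give $\kappa_k=S_k+\frac12(\mu_1-\omega)s_k+O(\nu S_k)$. Also $g_{k+1}-g_k=s_k\nabla^2f(z^k)u_k+O(S_kE_k)$. Thus (13) and (15) yield

$$d_{k+1}/S_k=T_ku_k+O(E_k),\qquad T_k=(\kappa_k/S_k)I-t_kQ_k.$$

On $\ker A_k$, the operator $T_k$ has the eigenvectors of $Q_k$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_p$ given by

$$\gamma_i=1-t_k\big(\mu_i-\tfrac12(\mu_1-\omega)\big)+O(\nu).$$

By (10) they are bounded below by a positive constant. Furthermore $\gamma_1\le1+O(\nu)$ and $\gamma_1-\gamma_2=t_k(\mu_2-\mu_1+O(r))$, so $\gamma_2/\gamma_1\le1-\omega't_k$. Finally, $T_ku_k=\gamma_1u_k+O(t_k\tau_k)$. We conclude that, for a constant $C$,

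$$\tau_{k+1}\le(1-\omega't_k)\tau_k+CE_k,\qquad u_{k+1}-u_k=O(t_k\tau_k+E_k), \tag{16}$$

and that

$$\|d_{k+1}\|/S_k=1-\tfrac12t_k(\mu_1+\omega)+O(\nu)\ge\text{const}>0. \tag{17}$$

Since $\mu_1>\omega$, comparison with (iii) gives $\|d_{k+1}\|\le(1+O(\nu))S_{k+1}$. This proves the first part of (12) at $k+1$.

*(v) Completion of the induction.* Because $\tilde Au_{k+1}=0$ and $\tilde Au_k=y_k$,

$$q_{k+1}=\big(J(z^{k+1})u_k-y_k\big)+\big(J(z^{k+1})-\tilde A\big)(u_{k+1}-u_k).$$

The first term is $O(\ell_k+h_{k+1})$ and the second is $O(r(t_k\tau_k+E_k))$. By (12), $rt_k\tau_k\le\nu s_k$, so $q_{k+1}=O(s_k+rb_k)$. In addition, $h(z^{k+1})/S_{k+1}=O(rE_k)$ and $\bar\delta_{k+1}/S_{k+1}\le b_k/4$. After enlarging $C$,

$$b_{k+1}\le b_k/3+Cs_k. \tag{18}$$

Take $\Gamma=6(C+1)$. Using (16), (18) and $\omega't_k\le1/2$, and then (12) and (14), we find

$$\begin{aligned}
\tau_{k+1}+\Gamma b_{k+1}&\le(1-\omega't_k)(\tau_k+\Gamma b_k)-b_k+C(1+\Gamma)s_k\\
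&\le\frac\nu rS_{k+1}-\Big[\frac\nu r\big(\omega'-\omega-O(\nu)\big)-C(1+\Gamma)\Big]s_k-(1-O(\nu))b_k.
\end{aligned}$$

Since $\nu/r\ge1/\nu$, both subtracted terms are nonnegative for small $\nu$. This proves (12) at $k+1$.

Let $\Sigma_k=\sum_{j\le k}s_j$. By (18), $\sum_{j\le k}b_j=O(\nu^2+\Sigma_k)$. Summing (14) gives

$$S_{k+1}=r-(\omega+O(\nu))\Sigma_k+O(\nu^2r). \tag{19}$$

Hence $S_{k+1}\le2r$ and, since $S_{k+1}>0$, $\Sigma_k\le(1+O(\nu))r/\omega$. The sum in (11) at $k+1$ is $\Sigma_k+O(r)\sum_{j\le k}E_j\le2r/\omega$. The induction is complete.

*(vi) The limit.* By (11), $x^k$ and $z^k$ converge to a common feasible point $\bar x$, and (H1), (H2) hold on a small ball. The sequences $s_k$ and $b_k$ are summable. Thus $q_k\to0$, and $S_k$ converges by (14). If its limit were positive, (17) would give (4) for some $\epsilon>0$ and all large $k$, contradicting Lemma 4. Therefore $S_k\to0$, and $d_k\to0$ by (12).

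Now (19) gives $\sum s_k=r/\omega+O(\nu r)$, and (13) gives the formula for $\bar x$. Let $P_*$ be the projector onto $\ker J(x^*)$. For $x-x^*=O(r)$,

$$\chi(x)=\|P_*\nabla^2\mathcal L(x^*)(x-x^*)\|+O(r^2).$$

Hence $\chi(x^0)=r+O(\nu^2r)$ and $\chi(\bar x)=r\|\omega^{-1}Wv-v\|+O(\nu r)$. The last norm is positive by (N2). □

*Remark 3* In this run $\delta_k=O(\nu)\|d_k\|$, so all sufficiently short steps satisfy (3). They also pass the filter. Indeed, $z^k$ lies outside the closed set $\overline{\mathscr F}_k$ if $h_k>0$, while if $h_k=0$ it lies outside $\mathscr F_k$ and the step decreases $f$. Theorem 2 therefore covers the method that never abandons a search.

*Remark 4* By (13), $P_k$ converges to a projector $\bar P$, and $\bar P\nabla f(\bar x)=0$. Since $\tau_k\to0$ and $q_k\to0$, the directions $u_k$ converge to a vector in $\ker J(\bar x)$. It is an eigenvector for the least eigenvalue of the operator induced by $\nabla^2f(\bar x)$ on the range of $\bar P$.

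When $m=1$, that range is tangent to the level surface of $f$. (Here $\nabla f(\bar x)\ne0$, because $\omega\ne\mu_1$ forces $\lambda^*\ne0$.) The KKT condition asks the feasible set to be tangent to this level surface. The method finds a point where it is tangent to the surface's direction of least curvature.

## 5 Test Problems

Conditions (N1) and (N2) can be met for every $\eta\in(0,1)$, $m\ge1$ and $p\ge2$. Let $a=\eta/8$, let $\mathbf 1\in\mathbb R^p$ be the vector of ones, and put

$$Q=\operatorname{diag}(1,1+3a,\dots,1+3a),\qquad W=a(I+\mathbf 1\mathbf 1^T).$$

For $x=(y,w)\in\mathbb R^p\times\mathbb R^m$, define

$$f(x)=w_1+\tfrac12y^TQy+\tfrac12\|w\|^2,\qquad c_1(x)=w_1+\tfrac12y^T(Q-W)y,\qquad c_i(x)=w_i\quad(i\ge2).$$

The objective is strongly convex, and $J$ has full rank everywhere. On the feasible set,

$$f=\tfrac12y^TWy+\tfrac18\big(y^T(Q-W)y\big)^2.$$

The radial derivative of this function is positive for $y\ne0$. So the origin is the global minimizer and the only KKT point.

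At the origin, $J=[0\ \ I]$, $\mathcal L=\frac12y^TWy+\frac12\|w\|^2$, $v$ is the first coordinate vector, and $\omega=2a$. Condition (N2) holds because $Wv$ is not parallel to $v$, $2a<\min\{1,3a\}$ and $(1-\eta)(1+8a)=1-\eta^2<1$. For the initial data and gradient errors of Theorem 2 we get

$$\chi(\bar x)=\big(\tfrac12\sqrt{p-1}+O(\nu)\big)\chi(x^0).$$

For $p\ge6$ the final KKT residual is thus larger than the initial one, although $h_k$ and $\|d_k\|$ eventually meet any tolerance. With $n=3$ and $m=1$, the example covers the values $\alpha=\eta=0.1$, $\beta=100$ and $\Delta_{\min}=0.5$ used in [4].

The KKT system is nonsingular at the origin, and the requirements in (N2) are open. Hence (N1) and (N2) persist under all perturbations of $f$ and $c$ that are small in $C^2(\mathbb R^n)$ and have locally Lipschitz second derivatives. The failure is therefore not caused by a symmetry of the example.

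## 6 Conclusions

The constraint values collected by an inexact restoration method suffice to identify KKT points when the feasible set is a curve. In higher dimension they need not. The search directions can lock onto an eigenvector of the reduced objective Hessian, and the Broyden version then reports convergence at a wrong point. Under the hypotheses of Theorem 1, any fixed positive tilt excludes such regular limits, and Corollary 1 gives a stopping test that can replace the test on $\|d_k\|$.

We have not run numerical experiments, and Theorem 1 gives no rate of convergence. The choice of $\theta$, and the total number of constraint evaluations compared with simplex Jacobians, remain to be studied.
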